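\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath}

\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ralph}{r_{\mathrm{alph}}}
\newcommand{\rall}{r_{\mathrm{all}}}

\begin{document}

\title{The worst-case price of deterministic adaptivity\\
in alphabetic prefix-free coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that, on long inputs over an alphabet of size $\sigma$, the best deterministic adaptive alphabetic prefix-free coder uses $2 - \sigma^{-\Theta(1)}$ more bits per character in the worst case than an optimal static alphabetic code for the whole alphabet.  Vitter's one-bit guarantee for adaptive Huffman coding therefore has no alphabetic analogue.  Without the alphabetic constraint the price is exactly $1 - 1/F_\sigma$, where $F_\sigma$ is the $\sigma$th Fibonacci number.  We give an algorithm that attains the optimal price in either setting, up to $o(1)$ and in constant amortized time per character, when $\sigma \in o(n^{1/8})$ and $n$ is the length of the input.
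\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose two senders are given the same string $S[1..n]$ over the alphabet $\{1, \ldots, \sigma\}$, and both must use binary prefix-free codes that are alphabetic, meaning the codewords are in the same order as the characters.  The first sender counts the characters' frequencies, chooses the best code for them and uses it throughout, for a total of $\OPT(S)$ bits.  The second may use a new code for each character, but must choose it deterministically from the characters already sent.  How many more bits per character does the second sender need in the worst case?  We call the answer, in the limit as $n$ grows, the \emph{price of adaptivity}.

Without the alphabetic constraint the price is at most 1, by Vitter's~\cite{Vit87} analysis of adaptive Huffman coding.  With the constraint, Gagie~\cite{Gag21} gave a constant-time coder that uses about $H + 2$ bits per character when $\sigma \in o(n^{1/2} / \log n)$, where $H$ is the entropy of the distribution of characters in $S$, and this bound is worst-case optimal.  Static alphabetic codes can also need $H + 2$ bits per character, however, so that result does not say how much of the loss is due to adaptivity.  It is tempting to guess that one of the two bits pays for order, is paid by both senders, and disappears when we compare them.

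We show this guess is wrong.  The alphabetic price exceeds 1 for every $\sigma \geq 53$, exceeds $1.3$ for bytes, and tends to 2 as $\sigma$ grows.  Consequently, when $\sigma \in \omega(1)$ and $\sigma \in o(n^{1/2} / \log n)$, Gagie's coder is worst-case optimal even when measured against $\OPT(S)$.  Bruno, De Prisco and Vaccaro~\cite{BDV25} asked for algorithms that update optimal alphabetic codes, as Knuth's~\cite{Knu85} updates Huffman codes.  Our lower bound shows that no such algorithm, however slow, can improve the worst-case excess over $\OPT(S)$ in that range by more than $o(n)$ bits.

In Section~\ref{sec:bounds} we review what was known.  In Sections~\ref{sec:algorithm} and~\ref{sec:analysis} we identify the price with the worst-case cost of rounding an average of codes to a single code, and give an algorithm that attains it.  In Sections~\ref{sec:lower} and~\ref{sec:upper} we prove our main result, that the alphabetic price is between $2 - O(\sigma^{-1/5})$ and $2 - \Omega(\sigma^{-0.441})$; we do not determine the exact exponent.  In Section~\ref{sec:unordered} we find the non-alphabetic price exactly.

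Throughout, $\sigma \geq 2$, both senders know the alphabet, and every code must have a codeword for each of its $\sigma$ characters.  The last convention makes no difference to $\OPT(S)$ when all the characters occur in $S$, and our lower bounds hold for such strings up to $O(\sigma^2)$ bits in total.  We do not charge the first sender for describing the code.  We work on a word-RAM with $\Omega(\log(n + \sigma))$-bit words, and write $\lg$ for $\log_2$, $\phi$ for $(1 + \sqrt{5})/2$ and $F_1 = F_2 = 1, F_3 = 2, \ldots$ for the Fibonacci numbers.

\section{Previous bounds}
\label{sec:bounds}

In 1948 Shannon~\cite{Sha48} showed how to give each character of probability $p$ a codeword of length at most $\lceil \lg(1/p) \rceil$, and in 1959 Gilbert and Moore~\cite{GM59} showed that one more bit suffices to make the code alphabetic.  Optimal static codes can be built in $O(\sigma \log \sigma)$ time with Huffman's~\cite{Huf52} algorithm or, in the alphabetic case, Hu and Tucker's~\cite{HT71}.  In both cases $\OPT(S) \geq nH$.

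Adaptive Huffman coding was developed by Faller~\cite{Fal73}, Gallager~\cite{Gal78} and Knuth~\cite{Knu85}.  In 1987 Vitter~\cite{Vit87} gave a version that loses less than 1 bit per character to static Huffman coding, and proved that no adaptive Huffman coder achieves a smaller constant for all alphabets.  In 2009 Gagie and Nekrich~\cite{GN09} extended his lower bound to all deterministic adaptive prefix-free coders.  They observed that if $\sigma = 2^k + 1$ then an adversary can always request a character whose current codeword has at least $k + 1$ bits, whereas a static code needs that many only for two rare characters.  This gives a price of at least $1 - O(1/\sigma)$.  The same argument works for alphabetic codes if we use the rarest pair of consecutive characters.

In 2004 Gagie~\cite{Gag04} made Gilbert and Moore's construction adaptive, using about $H + 2$ bits per character, so the alphabetic price is at most 2.  Gagie and Nekrich~\cite{GN09} reduced the encoding time to a constant and in 2021 Gagie~\cite{Gag21} did the same for decoding.  Golin et al.~\cite{GILMN18} gave a coder that uses $H + O(1)$ bits per character.  The $H + 2$ lower bounds in~\cite{GN09,Gag21} use strings containing only even characters, an idea we borrow.  They are not lower bounds on the price, because a static code for the whole alphabet must also make room for the odd characters.  For example, with $\sigma = 3$ the string $2\,2 \cdots 2$ has $H = 0$ and costs both senders 2 bits per character.  We know of no previous bounds on the price better than those in Table~\ref{tab:bounds}.

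Determinism matters here.  In 2005 Kalai and Vempala~\cite{KV05} gave a general online algorithm that, for fixed $\sigma$, yields $\OPT(S) + o(n)$ bits in expectation if the sender and receiver share random bits and $S$ is chosen independently of them.  Our algorithm also uses standard tools from online learning: following a regularized leader, and approximating it with Frank and Wolfe's~\cite{FW56} method, a combination due to Hazan and Kale~\cite{HK12}.  It works in the convex hull of the vectors of codeword lengths.  Maurras, Nguyen and Nguyen~\cite{MNN14} studied that polytope in the non-alphabetic case and found facets with Fibonacci coefficients.

\begin{table}[t]
\begin{center}
\caption{Bounds on the price of deterministic adaptivity, in bits per character, for fixed $\sigma$ as $n$ grows.  Those for arbitrary prefix-free codes are above the middle line and those for alphabetic codes are below it.  The last lower bound assumes $\sigma \geq 17$.}
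\label{tab:bounds}

\bigskip

\begin{tabular}{r|cc}
source & lower bound & upper bound\\
\hline\\[-1.5ex]
Vitter~\cite{Vit87}, GN~\cite{GN09} & $1 - O(1/\sigma)$ & $1$\\
Theorem~\ref{thm:unordered} & $1 - 1/F_\sigma$ & $1 - 1/F_\sigma$\\[1ex]
\hline\\[-1.5ex]
implied by Gagie~\cite{Gag04}, GN~\cite{GN09} & $1 - O(1/\sigma)$ & $2$\\
Theorems~\ref{thm:lower} and~\ref{thm:upper} & $2 - \frac{5}{2} \sigma^{-1/5}$ & $2 - \frac{1}{2} (\sigma + 1)^{-0.441}$
\end{tabular}
\end{center}
\end{table}

\section{Algorithm}
\label{sec:algorithm}

This section and the next apply to both the alphabetic and the non-alphabetic settings.  Let $\cL$ be the set of vectors $\ell = (\ell_1, \ldots, \ell_\sigma)$ of leaf depths of full binary trees whose leaves are labelled $1, \ldots, \sigma$.  In the alphabetic setting the labels must be in order from left to right.  Contracting nodes with one child shows that the codeword lengths of any code are at least those of some $\ell \in \cL$.  Inequalities between vectors are coordinatewise and $\|\cdot\|$ is the Euclidean norm.

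Let $P$ be the convex hull of $\cL$, so its points are the vectors of expected depths in random trees.  We define
\[\gap(x) = \min_{\ell \in \cL}\ \max_i\ (\ell_i - x_i)
\qquad \mbox{and} \qquad
r = \max_{x \in P}\ \gap(x)\,,\]
and write $\ralph(\sigma)$ or $\rall(\sigma)$ for $r$ when the setting matters.  By convexity $\sum_i 2^{-x_i} \leq 1$ for $x \in P$, so Gilbert and Moore's construction shows $r \leq 2$.  A tree attaining $\gap(x)$ is a minimax tree for the weights $-x_1, \ldots, -x_\sigma$.  We can build one in $O(\sigma \log \sigma)$ time with Golumbic's~\cite{Gol76} algorithm or, in the alphabetic setting, Kirkpatrick and Klawe's~\cite{KK85}.

As in~\cite{Gag21}, we change the code only between blocks.  The $k$th block has $k \sigma^2$ characters, except that the last may be shorter.  Let $c^{(k)}$ be the vector of the characters' frequencies in the first $k - 1$ blocks and let $t_k = \lceil (k^3 \sigma)^{1/2} \rceil$.  Before the $k$th block we set $y$ to a fixed element of $\cL$ and then, for $s = 0, \ldots, k - 1$, we
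\begin{enumerate}
\item find the lengths $\ell \in \cL$ of an optimal static code for the weights $c^{(k)} + t_k y$;
\item replace $y$ by $y + \frac{2}{s + 2} (\ell - y)$.
\end{enumerate}
Let $y^{(k)} \in P$ be the result.  We encode the block with a minimax tree attaining $\gap(y^{(k)})$, so the codeword for $i$ has length at most $y^{(k)}_i + r$.  The decoder can build the same tree, and neither party needs to know $n$ or $r$.

For encoding we store each codeword in pieces of $\lceil \lg \sigma \rceil$ bits.  For decoding we store, for each internal node and each string of at most $\lceil \lg \sigma \rceil$ bits, the node we reach by following that string (stopping early at a leaf) and the number of bits we use.  These tables take $O(\sigma^2)$ time to build.

\section{Analysis}
\label{sec:analysis}

We first show that no deterministic coder pays less than $r$.  Fix $x \in P$ with $\gap(x) = r$.  Whatever code is about to be used, some character $i$ has a codeword of length at least $x_i + r$, and an adversary can choose that character next.  If $c$ is the frequency vector of the resulting string $S$, then the coder uses at least $c \cdot x + rn$ bits.  Since $x$ is an average of elements of $\cL$, we have $c \cdot x \geq \OPT(S)$.  If we want every character to occur then the adversary can start with $1, \ldots, \sigma$, which weakens the bound by $O(\sigma^2)$ bits.

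Now consider our algorithm.  Let
\[f_k(y) = c^{(k)} \cdot y + \frac{t_k}{2} \|y\|^2\]
and let $x^{(k)}$ minimize $f_k$ over $P$, with value $m_k$.  By strong convexity,
\begin{equation}
\label{eq:convex}
f_k(y) \geq m_k + \frac{t_k}{2} \|y - x^{(k)}\|^2 \qquad \mbox{for all } y \in P\,.
\end{equation}
Since $P \subseteq [1, \sigma]^\sigma$, squared norms and squared distances in $P$ are at most $\sigma^3$.

Steps 1 and 2 are Frank and Wolfe's method for $f_k$.  Let $e_s$ be the value of $f_k(y) - m_k$ after $s$ iterations.  The weights in step 1 are the gradient of $f_k$ at $y$, so the next vector $\ell$ satisfies $\nabla f_k(y) \cdot (\ell - y) \leq \nabla f_k(y) \cdot (x^{(k)} - y) \leq -e_s$.  Therefore
\[e_{s + 1} \leq \frac{s}{s + 2}\, e_s + \frac{2 t_k \sigma^3}{(s + 2)^2}\]
and, by induction, $e_s \leq 2 t_k \sigma^3 / (s + 2)$ for $s \geq 1$.  With~(\ref{eq:convex}) this gives
\begin{equation}
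\label{eq:close}
\|y^{(k)} - x^{(k)}\| \leq 2 (\sigma^3 / k)^{1/2}\,.
\end{equation}

Suppose there are $B$ blocks, so $c^{(B + 1)}$ is the frequency vector of $S$.  Let $d^{(k)} = c^{(k + 1)} - c^{(k)}$, so $\|d^{(k)}\| \leq k \sigma^2$.  Since $t_{k + 1} \geq t_k$, by~(\ref{eq:convex}) every $y \in P$ has
\begin{align*}
f_{k + 1}(y)
& \geq m_k + d^{(k)} \cdot x^{(k)} + d^{(k)} \cdot (y - x^{(k)}) + \frac{t_k}{2} \|y - x^{(k)}\|^2\\
& \geq m_k + d^{(k)} \cdot x^{(k)} - \frac{k^2 \sigma^4}{2 t_k}\,.
\end{align*}
The last expression is thus a lower bound on $m_{k + 1}$.  We also have $m_1 \geq 0$ and $m_{B + 1} \leq \OPT(S) + t_{B + 1} \sigma^3 / 2$.  Summing over the blocks and applying~(\ref{eq:close}), the number of bits we use is at most
\begin{align*}
rn + \sum_{k = 1}^B d^{(k)} \cdot y^{(k)}
& \leq rn + \OPT(S) + \frac{t_{B + 1} \sigma^3}{2} + \sum_{k = 1}^B \left( \frac{k^2 \sigma^4}{2 t_k} + 2 k \sigma^2 (\sigma^3 / k)^{1/2} \right)\\
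& = rn + \OPT(S) + O(B^{3/2} \sigma^{7/2})\,.
\end{align*}
If $n \geq \sigma^2$ then $B \in O(n^{1/2} / \sigma)$ and the last term is $O(\sigma^2 n^{3/4})$.  Otherwise the whole encoding has at most $\sigma n \leq \sigma^2 n^{3/4}$ bits.

After $s \geq 1$ iterations the coordinates of $y$ are multiples of $\frac{2}{s (s + 1)}$, so all our numbers fit in $O(1)$ words.  Preparing for the $k$th block takes $O(k \sigma \log \sigma + \sigma^2)$ time, which for $k > 1$ we charge to the characters of the preceding block.  A codeword of length $b$ takes $O(1 + b / \log \sigma)$ time to write or read.  Since $\OPT(S) \leq n \lceil \lg \sigma \rceil$, we have shown that $r$ is the price of adaptivity and can be attained quickly:

\begin{theorem}
\label{thm:price}
In either setting, for every deterministic adaptive coder and every $n$ there is a string $S[1..n]$ on which the coder uses at least $\OPT(S) + rn$ bits.  Our algorithm encodes every string $S[1..n]$ in at most
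\[\OPT(S) + rn + O(\sigma^2 n^{3/4})\]
bits and takes $O(n + \sigma^2 n^{3/4})$ time to encode and decode it.  When $\sigma \in o(n^{1/8})$, this is $\OPT(S) + (r + o(1))\, n$ bits and constant amortized time per character.
\end{theorem}

\section{Alphabetic lower bound}
\label{sec:lower}

Let $T$ be any full binary tree, with leaves at depths $M_1, \ldots, M_m$ from left to right, and let $\sigma = 2m + 1$.  We call $M_i$ the \emph{target} of the even character $2i$.  We will show that every single alphabetic code misses some target by 2 and then that, for a suitable $T$, a random alphabetic code nearly meets all the targets in expectation.

We identify a binary string with the dyadic subinterval of $[0, 1)$ whose points' expansions start with it.  An alphabetic code is then a sequence of disjoint dyadic intervals in increasing order, and the leaves of $T$ partition $[0, 1)$ into intervals $[a_{i - 1}, a_i)$ of length $2^{-M_i}$.  Suppose an alphabetic code has $\ell_{2i} \leq M_i + 1$ for every $i$.  We claim the interval for $2i$ ends at or after $a_i$.  By induction the interval for $2i - 1$ starts at or after $a_{i - 1}$, so the interval for $2i$ starts strictly after $a_{i - 1}$.  Its starting point and $a_{i - 1}$ are both multiples of $2^{-M_i - 1}$, and its length is at least $2^{-M_i - 1}$, so it ends at or after $a_{i - 1} + 2^{-M_i} = a_i$.  For $i = m$ this leaves no room for the character $2m + 1$.  Therefore
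\begin{equation}
\label{eq:miss}
\mbox{every alphabetic code has $\ell_{2i} \geq M_i + 2$ for some $i$.}
\end{equation}

We now choose $T$.  Writing $(A, A')$ for the tree with left subtree $A$ and right subtree $A'$, let $T_0$ and $T_1$ be complete binary trees with 8 leaves and let
\[T_k = ((T_{k - 2}, z), T_{k - 1}) \qquad \mbox{for } k \geq 2\,,\]
where $z$ is a single leaf.  The alphabet for $T_k$ consists of a copy of the alphabet for $T_{k - 2}$, then the even character corresponding to $z$, and then a copy of the alphabet for $T_{k - 1}$.  Characters keep their parities in these copies.  We call the middle character the \emph{pivot} and denote it also by $z$; there is no pivot when $k \leq 1$.  The alphabets' sizes satisfy $\sigma_0 = \sigma_1 = 17$ and $\sigma_k = \sigma_{k - 2} + 1 + \sigma_{k - 1}$, so $\sigma_k = 18 F_{k + 1} - 1$.

In a code-tree for this alphabet, we say the \emph{excess} of an even character is its depth minus its target in $T_k$.  The idea is that the leaves of the small complete trees pay to make room for all the odd characters, so the pivots pay nothing for them.  Each pivot can then afford occasionally to move down one level, which lets a whole subtree move up.  This repays a constant fraction of the remaining excess at each level of the recursion.

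To make that precise, let $\lambda = \phi^{1/5} = 1.1010\ldots$ and $\epsilon_k = \frac{9}{8} \lambda^{1 - k}$.  We construct random full alphabetic code-trees $C_k$ such that
\begin{enumerate}
\item[(a)] the pivot always has depth at least 2 and all other characters always have depth at least 3;
\item[(b)] every even character has expected excess at most $\epsilon_k$;
\item[(c)] the pivot has expected excess at most $\epsilon_{k + 1}$.
\end{enumerate}

For $k \leq 1$ we choose one of the 8 even characters uniformly at random.  We replace the leaf of $T_k$ for $2i$ by $(2i - 1, 2i)$ if $2i$ is smaller than the chosen character, by $(2i, 2i + 1)$ if it is larger, and by $((2i - 1, 2i), 2i + 1)$ if it is the chosen character.  Each even character has expected excess $9/8 \leq \epsilon_k$, so (a) and (b) hold and (c) is vacuous.

For $k \geq 2$ let $u = 2 (\epsilon_{k - 2} - \epsilon_k)$ and $v = 4 (\epsilon_{k - 1} - \epsilon_k)$.  Since $2 (\lambda^2 - 1) + 4 (\lambda - 1) < 0.83 < 1 / \lambda$,
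\begin{equation}
\label{eq:budget}
u + v \leq \epsilon_{k + 1} \leq \epsilon_3 < 0.93\,.
\end{equation}
We draw trees $X$ and $Y$ distributed as $C_{k - 2}$ and $C_{k - 1}$, for the characters before and after $z$.  Let $X_1, X_2$ be the subtrees rooted at depth 1 in $X$, and let $Y_1, \ldots, Y_4$ be those rooted at depth 2 in $Y$.  By (a) they all exist, and none of them is a single leaf except possibly one consisting of $Y$'s pivot.  To \emph{split} a tree that is not a leaf in the list
\[X_1, X_2, z, Y_1, Y_2, Y_3, Y_4\,,\]
we replace it by its left and right subtrees and then substitute the resulting eight trees, in order, for the leaves of a complete binary tree of depth 3.  We obtain $C_k$ as follows:
\begin{itemize}
\item with probability $1 - u - v$, we take $((X, z), Y)$;
\item with probability $u$, we split $X_1$ or $X_2$, chosen uniformly;
\item with probability $v$, we split one of the $Y_i$ that are not leaves, chosen uniformly.
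\end{itemize}

In $((X, z), Y)$ the pivot $z$ has depth 2 and excess 0, the other even characters have the excesses they had in $X$ or $Y$, and all the $X_i$ and $Y_i$ are rooted at depth 3.  Compared to that tree, a split increases the depth of $z$ by 1, decreases the depth of every character in the split tree by 1, and changes no other depth.  After a split all the characters have depth at least 3, so (a) holds.  The expected excess of $z$ is $u + v$, so (c) follows from~(\ref{eq:budget}).

To check (b) for the other even characters, we condition on $X$ and $Y$ and then average.  A character in $X$ moves up with probability $u/2$, so its expected excess is at most $\epsilon_{k - 2} - u/2 = \epsilon_k$.  A character in $Y$ other than $Y$'s pivot moves up with probability at least $v/4$, so its expected excess is at most $\epsilon_{k - 1} - v/4 = \epsilon_k$.  Finally, $Y$'s pivot does not move down, and its expected excess was already at most $\epsilon_k$ by (c) for $C_{k - 1}$.

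Let $x \in P$ be the vector of expected depths in $C_k$.  By (b) and~(\ref{eq:miss}), $\gap(x) \geq 2 - \epsilon_k$.  The same bound holds for any $\sigma > \sigma_k$: we replace the leaf of $C_k$ for the odd character $\sigma_k$ by a tree for $\sigma_k, \ldots, \sigma$, and apply~(\ref{eq:miss}) to the first $\sigma_k$ codewords.  Given $\sigma \geq 17$, if $k$ is the largest index with $\sigma_k \leq \sigma$ then $\sigma < 18 F_{k + 2} \leq 18 \phi^{k + 1}$, so
\[\epsilon_k < \frac{9}{8} \left( \frac{18 \phi^2}{\sigma} \right)^{1/5} < \frac{5}{2}\, \sigma^{-1/5}\,.\]
Noting also that $\sigma_3 = 53$ with $\epsilon_3 < 0.93$ and $\sigma_6 = 233$ with $\epsilon_6 < 0.7$, and applying Theorem~\ref{thm:price}, we have our main result:

\begin{theorem}
\label{thm:lower}
For $\sigma \geq 17$ we have $\ralph(\sigma) \geq 2 - \frac{5}{2} \sigma^{-1/5}$.  Thus, for every deterministic adaptive alphabetic coder and every $n$, there is a string $S[1..n]$ on which the coder uses at least
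\[\OPT(S) + \left( 2 - \frac{5}{2}\, \sigma^{-1/5} \right) n\]
bits.  Moreover, $\ralph(\sigma) > 1.07$ for $\sigma \geq 53$ and $\ralph(\sigma) > 1.3$ for $\sigma \geq 233$.
\end{theorem}

\noindent
When $\sigma \in o(n^{1/2} / \log n)$, Gagie's~\cite{Gag21} coder uses at most $n (H + 2 + o(1)) \leq \OPT(S) + (2 + o(1))\, n$ bits.  Theorem~\ref{thm:lower} matches the latter bound whenever $\sigma \in \omega(1)$.

\section{Alphabetic upper bound}
\label{sec:upper}

We now show that the price approaches 2 only polynomially fast.  For a vector $q$ with positive coordinates, let
\[\Phi(q) = q_1 + \sum_{i = 1}^{\sigma - 1} \min(q_i, q_{i + 1}) + q_\sigma\,.\]
We first show that a gap close to 2 yields a tree $\ell \in \cL$ for which $\Phi(2^{-\ell_1}, \ldots, 2^{-\ell_\sigma})$ is small, and then that such a tree has many leaves.

Suppose $x \in P$ has $\gap(x) > 2 - \epsilon$, where $0 < \epsilon \leq 1$.  Let $M_i = \lfloor x_i + 1 - \epsilon \rfloor$, so $x_i < M_i + \epsilon$ and no alphabetic code has lengths $M_1 + 1, \ldots, M_\sigma + 1$.  Let $p_i = 2^{-M_i}$ and $K = \sum_i p_i$.

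As in Yeung's~\cite{Yeu91} and Nakatsu's~\cite{Nak91} tests for the existence of alphabetic codes, we place intervals of lengths $p_1 / 2, \ldots, p_\sigma / 2$ from left to right starting at 0, each at the first available multiple of its length.  Since the lengths are powers of 2, the space we skip before the $i$th interval is at most $(p_i - \min(p_{i - 1}, p_i)) / 2$ for $i > 1$.  The last interval therefore ends at or before
\[K - \frac{p_1}{2} - \frac{1}{2} \sum_{i = 1}^{\sigma - 1} \min(p_i, p_{i + 1})\,.\]
It must end after 1, or we would have a code.  Since its endpoint and 1 are both multiples of $p_\sigma / 2$, it ends at or after $1 + p_\sigma / 2$.  It follows that $K > 1$ and
\begin{equation}
\label{eq:phi}
\Phi(p) \leq 2 (K - 1)\,.
\end{equation}

Because $x$ is an average of elements of $\cL$, some $\ell \in \cL$ has $\sum_i p_i (\ell_i - M_i) < \epsilon K$.  Let $q_i = 2^{-\ell_i}$, so $\sum_i q_i = 1$.  Every integer $d$ satisfies
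\[|2^{-d} - 1| \leq 2d + 3 (2^{-d} - 1)\,,\]
which says $2 (1 - 2^{-d}) \leq d$ for $d \geq 0$ and $2^{|d|} - 1 \geq |d|$ for $d < 0$.  Setting $d = \ell_i - M_i$, multiplying by $p_i$ and summing, we have $\sum_i |q_i - p_i| < 2 \epsilon K - 3 (K - 1)$.  Each coordinate appears in two terms of $\Phi$ so, by~(\ref{eq:phi}),
\begin{equation}
\label{eq:small}
\Phi(q) \leq \Phi(p) + 2 \sum_i |q_i - p_i| < 4 \epsilon - 4 (1 - \epsilon) (K - 1) \leq 4 \epsilon\,.
\end{equation}

Next we prove that every $\ell \in \cL$, extended with $\ell_0 = \ell_{\sigma + 1} = 0$, satisfies
\begin{equation}
\label{eq:golden}
\sum_{i = 0}^{\sigma} \phi^{-\max(\ell_i, \ell_{i + 1})} \geq \phi\,.
\end{equation}
For $j \geq 0$ we list from left to right the tree's internal nodes at depth $j$ and its leaves at depth at most $j$, with a dummy leaf of depth 0 at each end.  A \emph{run} is a maximal non-empty sequence of consecutive internal nodes in this list.  We give a run of $g$ nodes the value $g + 1/\phi$ and let $Z_j$ be the total value of the runs.  Then $Z_0 = \phi$, and $Z_j = 0$ when $j$ is the height of the tree.

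When we pass from $j$ to $j + 1$, a run of $g$ nodes is replaced by their $2g$ children.  Suppose $b$ of these are leaves.  They cut the other children into $b + 1$ stretches, of which some number $e$ are empty and the other $h = b + 1 - e$ are runs.  Since $h$ runs and the leaves between them take at least $2h - 1$ places, $h \leq g$.  The new runs thus have total value
\[2g - b + \frac{h}{\phi}
= 2g + 1 - e - h \left( 1 - \frac{1}{\phi} \right)
\geq g + \frac{g}{\phi} + 1 - e
= \phi \left( g + \frac{1}{\phi} \right) - e\,.\]
Each empty stretch lies between a different pair of consecutive leaves, the deeper of which has depth $j + 1$.  Hence $Z_{j + 1} \geq \phi Z_j - N_{j + 1}$, where $N_j$ is the number of indices $i$ with $\max(\ell_i, \ell_{i + 1}) = j$.  Dividing by $\phi^{j + 1}$ and summing over $j$ gives $\sum_j N_j \phi^{-j} \geq Z_0$, which is~(\ref{eq:golden}).

The terms in~(\ref{eq:golden}) are the $\sigma + 1$ terms of $\Phi(q)$ raised to the power $\lg \phi < 1$.  By concavity $(\sigma + 1)^{1 - \lg \phi}\, \Phi(q)^{\lg \phi} \geq \phi$, that is, $\Phi(q) \geq 2 (\sigma + 1)^{-\beta}$ with $\beta = 1 / \lg \phi - 1$.  This contradicts~(\ref{eq:small}) when $\epsilon = \frac{1}{2} (\sigma + 1)^{-\beta}$, and we conclude:

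\begin{theorem}
\label{thm:upper}
For $\sigma \geq 2$ we have $\ralph(\sigma) \leq 2 - \frac{1}{2} (\sigma + 1)^{-\beta}$, where $\beta = 1 / \lg \phi - 1 < 0.441$.  With Theorem~\ref{thm:lower}, this means $\ralph(\sigma) = 2 - \sigma^{-\Theta(1)}$ as $\sigma$ grows.
\end{theorem}

\section{Non-alphabetic codes}
\label{sec:unordered}

Without the alphabetic constraint we can compute $r$ exactly.  For $\sigma = 2$ the set $\cL$ has one element and $r = 0 = 1 - 1/F_2$, so assume $\sigma \geq 3$.

For the lower bound we start from the tree $(1, (2, (\ldots, (\sigma - 1, \sigma) \ldots)))$.  For $i \leq \sigma - 3$, \emph{rotating at $i$} replaces the subtree $(i, (i + 1, R))$ by $((i, i + 1), R)$.  This moves $i$ down one level and all the characters after $i + 1$ up one level, and we can rotate at any set of indices no two of which are consecutive.  We draw $U$ uniformly from $[0, 1]$ and, for each $i \leq \sigma - 3$, rotate at $i$ if $i$ is odd and $U < F_i / F_\sigma$, or if $i$ is even and $U > 1 - F_i / F_\sigma$.  We never choose consecutive indices, since $F_i + F_{i + 1} \leq F_\sigma$.

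As $F_1 + \cdots + F_{i - 2} = F_i - 1$, each character $i \leq \sigma - 3$ has expected depth $i + 1/F_\sigma$, and each $i \in \{\sigma - 2, \sigma - 1\}$ has expected depth $i - (F_i - 1) / F_\sigma$.  If we then exchange the latter two characters with probability $1/2$, both have expected depth $\sigma - 2 + 1/F_\sigma$.  We thus have a point $x \in P$ that exceeds
\[(1, 2, \ldots, \sigma - 2, \sigma - 2, \sigma - 1)\]
by at most $1/F_\sigma$ in each coordinate.  These lengths violate Kraft's inequality, so every code exceeds one of them by at least 1, and $\gap(x) \geq 1 - 1/F_\sigma$.

For the upper bound, suppose some $x \in P$ has $\gap(x) > 1 - 1/F_\sigma$ and let $L_i = \lfloor x_i + 1 - 1/F_\sigma \rfloor \geq 1$.  Then $x_i < L_i + 1/F_\sigma$ and, since no code has lengths $L$, we have $\sum_i 2^{-L_i} > 1$.  We renumber the characters so that $L_1 \leq \cdots \leq L_\sigma$.  Each partial sum of $\sum_i 2^{-L_i}$ is a multiple of the next term, as is 1, so the first $m$ terms sum to exactly 1 for some $m$ with $2 \leq m < \sigma$.  Let $T$ be the full tree with leaf depths $L_1, \ldots, L_m$ in which, at each depth, the leaves are to the left of the internal nodes.

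We now find small integer weights for which $T$ is a Huffman tree.  (That Fibonacci numbers govern the extreme weights in Huffman trees is classical~\cite{KN76}.)  Following Vitter~\cite{Vit87}, we number the nodes from the deepest level up and from left to right within each level.  If $v_1, \ldots, v_{m - 1}$ are the internal nodes in this order, then the children of $v_k$ are nodes $2k - 1$ and $2k$, so the number of $v_k$ is at least $2k + 1$.  If it is exactly $2k + 1$ then $v_k$ is the first node on its level and, since its children are last on theirs, also the last.  Thus the number of $v_k$ is at least $2k + 2$ unless $v_k$ is the root.

We give node 1 weight 1, every other leaf the weight of the node before it, and every internal node the sum of its children's weights.  Let $w_k$ be the weight of $v_k$ and let $w_0 = 1$; then $w_1 = 2$.  Node $j$ has weight $w_h$, where $h$ is the number of internal nodes among the first $j$ nodes.  For $k \geq 2$ we have $h \leq k - 2$ when $j = 2k - 1$ and $h \leq k - 1$ when $j = 2k$.  By induction on $k$, therefore, the weights of the first $2k$ nodes are non-decreasing and
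\[w_{k - 1} \leq w_k \leq w_{k - 1} + w_{k - 2}\,.\]
It follows that Huffman's algorithm can merge nodes $2k - 1$ and $2k$ in its $k$th step, so $T$ is optimal for its leaves' weights $p_1, \ldots, p_m$.  These are positive integers with sum $w_{m - 1} \leq F_{m + 1} \leq F_\sigma$.

Given any $\ell \in \cL$, deleting the leaves for the characters after $m$ and contracting the tree shortens at least one of the first $m$ codewords.  The result costs at least as much as $T$, so $\sum_{i \leq m} p_i (\ell_i - L_i) \geq 1$.  By averaging, the same inequality holds with $x$ in place of $\ell$.  This is impossible, because each $x_i - L_i$ is less than $1/F_\sigma$ and the weights sum to at most $F_\sigma$.  We have proved:

\begin{theorem}
\label{thm:unordered}
For $\sigma \geq 2$ we have $\rall(\sigma) = 1 - 1/F_\sigma$.
\end{theorem}

\noindent
By Theorem~\ref{thm:price}, then, the best deterministic adaptive prefix-free coders for alphabets of sizes $2, 3, 4, 5, 6, \ldots$ lose $0, \frac{1}{2}, \frac{2}{3}, \frac{4}{5}, \frac{7}{8}, \ldots$ bits per character to static Huffman coding, in the worst case as $n$ grows.  Requiring the codes to be alphabetic doubles the limit of this sequence and slows its convergence from exponential to polynomial.

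\end{document}
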